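# Acceleration without the Condition Number: The Price of Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much feedback a first-order method needs in order to accelerate when the strong convexity parameter is unknown. Suppose the method evaluates $k$ gradients and may revise its coefficients only $r$ times. The smallest possible loss in the exponent of its linear rate is then of the order of the $(r+1)$-fold iterated logarithm of $k$. A restarted version of Nesterov's scheme attains this order, and no randomized method that moves in the span of its gradients improves on it. Hence $\log^* k+O(1)$ revisions are necessary and sufficient for full acceleration. For methods with no feedback, we show that $m$ bits of accuracy can be reached in $O(\sqrt\kappa\,\psi(m))$ steps, simultaneously for all $m$ and all condition numbers $\kappa$, if and only if $\sum_m 1/\psi(m)<\infty$.

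## 1. Introduction

Fitting a statistical model often comes down to the problem
$$\text{minimize}\quad f(x),$$
where $f$ is $\mu$-strongly convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient. The standard tool at large scale is the accelerated scheme of Nesterov (1983). From $y_0=x_0$, it iterates
$$x_j=y_{j-1}-\frac1L\nabla f(y_{j-1}),\qquad y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1}).\tag{1}$$
Let $\kappa=L/\mu$. When restarted every $\Theta(\sqrt\kappa)$ steps, the scheme reaches relative error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps, which is the optimal order (Nesterov, 2004). The restart period depends on $\mu$, however, and $\mu$ is rarely known.

The usual remedy is feedback. The restarting rules of O'Donoghue and Candès (2015) perform a test at every iteration, although there are strongly convex functions on which their gradient test is never triggered (Bao et al., 2026). Adaptive schemes with accelerated guarantees include those of Nesterov (2013) and Renegar and Grimmer (2022). Aujol et al. (2021) and Alamo et al. (2023) obtain the optimal order by comparing objective values at successive restarts. All of these methods monitor their progress throughout the computation. In a distributed setting, each such test requires a global synchronization.

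At the other extreme are *oblivious* methods, whose coefficients are fixed in advance. Arjevani and Shamir (2016) proved that if such a method does not know $\mu$, a complexity of the form $\kappa^\alpha\log(1/\epsilon)$ forces $\alpha\ge1$. Their theorem concerns bounds that are exactly linear in $\log(1/\epsilon)$, and much is possible outside that form. The fixed restart schedule of Fercoq and Qu (2020), which resembles the universal sequence of Luby et al. (1993), loses only a factor logarithmic in the number of iterations. The grid search of Roulet and d'Aspremont (2020) loses a polylogarithmic factor. To our knowledge, the true complexity of oblivious methods has not been determined, and neither has the amount of feedback needed to remove the loss.

This paper answers both questions up to absolute constants. We describe the two answers next.

### 1.1 A Summability Test

An oblivious method can deliver $m$ bits of accuracy within $O(\sqrt\kappa\,\psi(m))$ steps, for all $m$ and $\kappa$ at once, exactly when $\sum_m1/\psi(m)$ converges. For example, the complexity
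$$\sqrt\kappa\,\log(1/\epsilon)\,\big(\log\log(1/\epsilon)\big)^{1+\delta}$$
is attainable for every $\delta>0$, with no factor of $\log\kappa$. It is not attainable for $\delta=0$. The reason is that an oblivious method pays separately for each scale of $\kappa$ that it serves.

### 1.2 One Logarithm per Look

Now give the method a budget of $k$ gradients and allow it $r$ *looks*. At a look it may inspect the whole history and choose new coefficients. Between looks the coefficients are frozen. We ask for the smallest $\Lambda$ such that the relative error is at most $2^{1-k/(\Lambda\sqrt\kappa)}$ for every $\kappa$. The answer is
$$\Lambda\asymp\underbrace{\log\log\cdots\log}_{r+1}\,k,$$
with constants independent of $r$, until the right-hand side becomes bounded. For the upper bound, three objective values per look are enough. The lower bound allows unlimited computation at each look.

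The lower bound cannot come from quadratics. On a quadratic, one look at the end of a gradient descent run suffices to reconstruct the conjugate gradient iterate. We therefore construct convex functions that give useful information only at points already close to the minimizer.

Iterated logarithms also govern limited adaptivity in best-arm identification (Agarwal et al., 2017). Our rounds differ from the rounds studied there, and from those of parallel optimization (Nemirovski, 1994), because the gradient evaluations within a round remain sequential.

### 1.3 Outline and Notation

Section 2 defines the model and collects the basic inequalities. Section 3 proves the summability test. Section 4 gives the restarting scheme with few looks, and Section 5 proves that it is optimal.

We write $\mathcal S_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The minimizer is $x^\star$, and $\Delta(x)=f(x)-f(x^\star)$. Norms are Euclidean or spectral, and $\log$ is the natural logarithm. Given $k$, set
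$$\ell_0=k,\qquad \ell_t=\max\{1,\log_2\ell_{t-1}\},\qquad \log^*k=\min\{t:\ell_t=1\}.$$

## 2. The Model and Basic Inequalities

### 2.1 Methods with Limited Feedback

A *method with budget $k$ and $r$ looks* evaluates $f$ and $\nabla f$ at no more than $k$ points $p_1,p_2,\dots$ and returns a point $\hat x$, where
$$p_i=x_0-\sum_{j<i}\alpha_{ij}\nabla f(p_j),\qquad \hat x=x_0-\sum_j\hat\alpha_j\nabla f(p_j).\tag{2}$$
It works in $r+1$ rounds. At the start of a round, it fixes the number of evaluations in that round and the scalar coefficients of all their points. At the start of the last round, it also fixes the $\hat\alpha_j$.

These choices may be arbitrary measurable functions of $k,L,n,x_0$, a random seed, and all values and gradients from earlier rounds. The method is not told $\mu$. Selecting the best of several candidate outputs counts as a look. A method with $r=0$ is called *oblivious*.

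### 2.2 A Logarithmic Integral

The following consequence of the Poisson–Jensen inequality is of a classical type. Such estimates underlie the theory of fast decreasing polynomials (Ivanov and Totik, 1990).

**Lemma 1.** *Let $P$ be a polynomial of degree at most $k$ with $P(0)=1$, and let $0<\omega_0\le1/2$. Then*
$$\int_{\omega_0}^1\log\frac1{|P(\omega^2)|}\,w(\omega)\,\mathrm d\omega\le4k,\qquad\text{where}\quad w(\omega)=\frac1{\omega\sqrt{(\omega^2-\omega_0^2)(1-\omega^2)}}\ge\frac1{\omega^2}.$$

**Proof.** Put
$$\lambda(z)=\frac{1+\omega_0^2}2-\frac{1-\omega_0^2}4\Big(z+\frac1z\Big),\qquad z_0=\frac{1-\omega_0}{1+\omega_0}.$$
Then $\lambda(z_0)=0$, and $z^kP(\lambda(z))$ is a polynomial in $z$. The Poisson kernel at $z_0$ is
$$\frac{1-z_0^2}{|e^{i\theta}-z_0|^2}=\frac{\omega_0}{\lambda(e^{i\theta})}.$$
Subharmonicity of the logarithm of the modulus gives
$$k\log z_0\le\frac1\pi\int_0^\pi\log|P(\lambda(e^{i\theta}))|\,\frac{\omega_0}{\lambda(e^{i\theta})}\,\mathrm d\theta=\frac{2\omega_0}\pi\int_{\omega_0}^1\log|P(\omega^2)|\,w(\omega)\,\mathrm d\omega,$$
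where we substituted $\omega^2=\lambda(e^{i\theta})$. Finally, $\log(1/z_0)\le2\omega_0\log3$ for $\omega_0\le1/2$, and $\pi\log3<4$. ∎

Define the *gain* of $P$ at scale $\omega$ by
$$D_P(\omega)=\max\Big\{0,\ -\log\max_{\omega^2\le\lambda\le1}|P(\lambda)|\Big\}.$$
Gains at different scales draw on a common budget.

**Lemma 2.** *For $P$ as in Lemma 1,*
$$\sum_{\omega\in\{1/2,\,1/4,\,\dots\}}\frac{D_P(\omega)}\omega\le8k.$$

**Proof.** Since $D_P$ is nondecreasing, the nonzero terms form an initial segment of the sum. Suppose $D_P(2^{-J})>0$, and apply Lemma 1 with $\omega_0=2^{-J}$. For $1\le j\le J$, the integrand is at least $D_P(2^{-j})/\omega^2$ on $[2^{-j},2^{1-j}]$. Hence $\sum_{j\le J}2^{j-1}D_P(2^{-j})\le4k$. ∎

### 2.3 Two Properties of a Run

A *run of length $N$* consists of $N$ steps of (1), started from the current point. In this subsection and in Sections 3 and 4, we write $\omega=\sqrt{\mu/L}$.

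**Lemma 3.** *Let $f\in\mathcal S_{\mu,L}$. Every iterate of a run satisfies $\Delta(x_j)\le\Delta(x_0)$. If $N+1\ge3/\omega$, then $\Delta(x_N)\le\Delta(x_0)/2$.*

**Proof.** Smoothness and convexity give
$$f(x_j)\le f(x_{j-1})+\langle\nabla f(y_{j-1}),y_{j-1}-x_{j-1}\rangle-\frac{\|\nabla f(y_{j-1})\|^2}{2L}.$$
Equivalently,
$$f(x_j)+\frac L2\|x_j-x_{j-1}\|^2\le f(x_{j-1})+\frac L2\|y_{j-1}-x_{j-1}\|^2.$$
With $x_{-1}=x_0$, we have $\|y_{j-1}-x_{j-1}\|\le\|x_{j-1}-x_{j-2}\|$. Thus the energy on the left is nonincreasing, which proves the first claim.

For the second, we use the known bound $\Delta(x_N)\le2L\|x_0-x^\star\|^2/(N+1)^2$ for (1) (Nesterov, 1983; Su et al., 2016, Section 3.1). By strong convexity, its right-hand side is at most $4\Delta(x_0)/(\omega^2(N+1)^2)\le4\Delta(x_0)/9$. ∎

## 3. Oblivious Methods

Let $\psi$ be a positive nondecreasing function on the positive integers, and let $\hat x_k$ be the output after $k$ evaluations. We say that $\psi$ is *attained* if, for all $m$, $\mu$, $f\in\mathcal S_{\mu,L}$ and $x_0$,
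$$\mathbb E\,\Delta(\hat x_k)\le2^{-m}\Delta(x_0)\qquad\text{whenever }k\ge\psi(m)\sqrt\kappa.$$

**Theorem 4.**

*(a) If $\sum_m1/\psi(m)\le1/12$, then $\psi$ is attained by scheme (1) with a single deterministic sequence of restart times.*

*(b) If $\psi$ is attained by oblivious methods, then $\sum_m1/\psi(m)\le12$. This holds even if the methods are randomized and are chosen separately for each $k$.*

**Proof.** (a) Proceed in epochs $p=0,1,\dots$. In epoch $p$, perform one run of each length
$$N_{p,j}=\lfloor12\cdot2^p/\psi(j)\rfloor,\qquad j=1,2,\dots,$$
omitting those of length zero. The epoch takes at most $2^p$ steps. Therefore, after $k$ steps, some epoch with $2^p>k/4$ is complete.

If $k\ge\psi(m)/\omega$, then $N_{p,j}+1\ge3/\omega$ for all $j\le m$. By Lemma 3, each of these $m$ runs halves the gap, and no run takes the gap above its starting value.

(b) Fix $M$ and $k\ge2\psi(M)$. Take $f(x)=L\omega^2x^2/2$ on $\mathbb R$ and $x_0=1$. By (2), $\hat x_k=P(\omega^2)$ for a random polynomial $P$ that does not depend on $\omega$, has degree at most $k$, and satisfies $P(0)=1$.

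Set $\omega_0=\psi(1)/k$ and $m(\omega)=\#\{m\le M:\psi(m)\le k\omega\}$. For $\omega\in[\omega_0,1]$ we have $\mathbb EP(\omega^2)^2\le2^{-m(\omega)}$. Jensen's inequality gives
$$\mathbb E\log\frac1{|P(\omega^2)|}\ge\frac{\log2}2\,m(\omega).$$
Take expectations in Lemma 1. We may exchange the integrals because $\max\{0,\log|P|\}\le P^2$ and $w$ is integrable. This yields
$$4k\ge\frac{\log2}2\int_{\omega_0}^1\frac{m(\omega)}{\omega^2}\,\mathrm d\omega=\frac{\log2}2\sum_{m\le M}\Big(\frac k{\psi(m)}-1\Big).$$
Divide by $k$, let $k\to\infty$, and then let $M\to\infty$. The claim follows from $8/\log2<12$. ∎

Rescaling $\psi$ by a constant gives the test stated in Section 1.1. It matters that one method must serve all accuracies. If $m$ is known in advance, then $m$ runs of each length $1,2,4,\dots$ reach $m$ bits in $O(m\sqrt\kappa)$ steps.

Theorem 4 is an algorithmic counterpart of the theorem of Ingham (1934) on the Fourier decay of compactly supported functions. To see the connection, take $L=1$ and $f=\omega^2x^2/2$. In the continuous-time limit, a run of duration $T$ multiplies $x$ by the Bessel factor $2J_1(\omega T)/(\omega T)$ (Su et al., 2016, Section 3.2). This factor is the Fourier transform of the semicircle density on $[-T,T]$. An epoch convolves such densities with summable widths, as Ingham's construction does with uniform densities.

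## 4. Restarting with Few Looks

A method with budget $k$ has *slowdown* $\Lambda$ if, for all $n$, $\mu$, $f\in\mathcal S_{\mu,L}$ and $x_0$,
$$\mathbb E\,\Delta(\hat x)\le2^{\,1-k\omega/\Lambda}\,\Delta(x_0).\tag{3}$$
Constant slowdown is what one obtains from Lemma 3 when $\mu$ is known.

**Theorem 5.** *For all $k\ge1$ and $r\ge0$, there is a deterministic method with budget $k$, at most $r$ looks, and slowdown $108\max\{16,\ell_{r+1}\}$.*

The method does not try to estimate $\mu$. Let $\beta=k\omega$, which is the order of the number of bits gained by a tuned method. Suppose a round is guaranteed to gain about $\beta/K$ bits and is observed to gain $G$ bits. Either $\beta\le G$, and the goal is already met, or $\beta$ lies between $G$ and about $KG$. Only $O(\log K)$ scales then remain to be served.

### 4.1 The Scheme

If $k<16$, return $x_0$, which satisfies (3). Otherwise $\ell_1\ge4$, and we replace $r$ by the largest $r'\le r$ with $\ell_{r'+1}\ge4$. If $r'<r$, then $\ell_{r'+1}<16$. It therefore suffices to achieve slowdown $108\,\ell_{r+1}$ when $\ell_{r+1}\ge4$. In this case $\ell_t\ge16$ for all $t\le r$.

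For $\gamma\in[1,k]$, let $N(\gamma)$ be the power of two in $[3k/\gamma,6k/\gamma)$. Suppose $N(\cdot)$ takes $J$ values on a set $X\subseteq[1,k]$. A *sweep over $X$ with budget $B$* performs $\lfloor B/(JN)\rfloor$ runs of each of these lengths $N$. It uses at most $B$ gradients. By Lemma 3, if $\beta\in X$, the sweep halves the gap at least
$$\Big\lfloor\frac{B\beta}{6Jk}\Big\rfloor\tag{4}$$
times.

**Algorithm 1.** Set $X_1=[1,k]$ and $K_t=54\ell_t^2$. For $t=1,\dots,r$:

1. From the current point $z_0$, perform two consecutive sweeps over $X_t$, each with budget $k/\ell_t$. Call their endpoints $z_1$ and $z_2$.
2. Evaluate $f$ at $z_0,z_1,z_2$, and use one look to compute
$$G=1+\log_2\frac{f(z_0)-f(z_1)}{f(z_1)-f(z_2)}.$$
3. Set $X_{t+1}=\big([1,K_t]\cup[G,2K_tG]\big)\cap[1,k]$. Omit the second interval if $G$ is undefined or less than $1$.

Finally, perform one sweep over $X_{r+1}$ with budget $k/2$ and return its endpoint.

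Differences of objective values at successive restarts are also the statistics used by Aujol et al. (2021) and Alamo et al. (2023).

### 4.2 Proof of Theorem 5

We first check the budget, which is clear for $r=0$. For $r\ge1$, we have $\ell_r\ge16$ and $\ell_t\ge2\ell_{t+1}$ for $t\le r$. Hence $\sum_{t=1}^r1/\ell_t\le1/8$, and the sweeps in the first $r$ rounds use at most $k/4$ evaluations. Step 2 uses another $3r\le3\log_2k\le k/4$ in total, since $k\ge2^{16}$. With the last sweep, the total is at most $k$.

Since $2K_t\le\ell_t^4$ for $t\le r$, each $X_t$ is covered by two intervals whose endpoints have ratio at most $\ell_{t-1}^4$. A sweep over $X_t$ thus has
$$J\le2(4\ell_t+2)\le9\ell_t.$$

If $\beta<1$, then (3) holds because runs do not increase the gap. Otherwise $\beta\in X_1$. We claim that if $\beta\in X_t$ and $t\le r$, then either $\beta\in X_{t+1}$, or round $t$ multiplies the gap by at most $2^{-\beta/3}$.

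The claim is immediate if $\beta\le K_t$ or $\Delta(z_1)=0$. In the remaining case, (4) shows that each of the two sweeps halves the gap at least $\lfloor\beta/K_t\rfloor\ge1$ times. Put $D=\log_2(\Delta(z_0)/\Delta(z_1))$. Then $D\ge\max\{1,\beta/(2K_t)\}$, and
$$\tfrac12\Delta(z_i)\le f(z_i)-f(z_{i+1})\le\Delta(z_i),\qquad i=0,1.$$
It follows that $D\le G\le D+2\le3D$, and in particular $\beta\le2K_tG$. If $\beta\ge G$, then $\beta\in X_{t+1}$. If $\beta<G$, then $D>\beta/3$. This proves the claim.

Consequently, either one of the first $r$ rounds already establishes (3), or $\beta\in X_{r+1}$. In the latter case, (4) shows that the last sweep halves the gap at least $\lfloor\beta/(108\ell_{r+1})\rfloor$ times, which gives (3). ∎

## 5. The Iterated Logarithm Is Necessary

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. If $\ell_{r+1}\ge C$, every method with budget $k$ and $r$ looks, randomized or not, has slowdown at least $c\,\ell_{r+1}$.*

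Together with Theorem 5, this determines the feedback needed for full acceleration.

**Corollary 7.** *For each fixed $\Lambda\ge1728$, the least number of looks that permits slowdown $\Lambda$ is $\log^*k+O(1)$.*

**Proof.** Theorem 5 shows that $\log^*k$ looks suffice. By Theorem 6, slowdown $\Lambda$ forces $\ell_{r+1}\le\max\{C,\Lambda/c\}$, and hence $\log^*k\le r+O(1)$. ∎

The hard function has two blocks of variables for each round except the last. The first block is essentially a quadratic with a random condition number. By Lemma 2, few points of the round come close to its minimizer. The second block is a tridiagonal chain, as in the classical lower bound of Nesterov (2004), but only those few points can advance along it. The blocks for later rounds remain invisible until a designated coordinate of this chain is reached.

Throughout this section, $C$ is large. Hence so is $k\ge\ell_{r+1}$.

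### 5.1 Two Building Blocks

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $H(z)=\int_0^zS$ and $\eta=k^{-3}$. Let $\sigma$ be the smooth $1$-periodic function with $\sigma(z)=z-S(z/\eta)$ on $[0,1]$. It is bounded, and $\sigma'=1$ outside $[0,\eta]+\mathbb Z$.

A block consists of functions $q,h,\chi$ on $\mathbb R^{k+1}$, a target $z^\star$, and a radius $\rho\le1$. We call $\chi$ the *gate*. The parameters are $\omega\in[k^{-1/9},1/2]$, $M\ge1$, and shifts $\tau,\varphi\in[1/4,1/2]$.

**Filter block.** Let $A$ be diagonal, with the $k+1$ Chebyshev nodes of $[\omega^2,1]$ as its entries. The target is the all-ones vector $\mathbf 1$, the radius is $\rho=e^{-k\omega/M}$, and
$$q(u)=\tfrac12\langle u,Au\rangle,\qquad h(u)=-k^9\,\sigma\Big(\frac{\langle A\mathbf 1,u\rangle}{k^9}+\varphi\Big),\qquad\chi(u)=1-S\Big(\frac{\|u-\mathbf 1\|/\rho-\tau}\eta\Big).$$

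**Chain block.** Let $a=1-\omega$, $m=\lceil k/M\rceil$, and
$$g(v)=\frac12\sum_{i=1}^{k+1}(v_i-av_{i-1})^2,\qquad\text{with }v_0:=1.$$
The target is $(a,a^2,\dots,a^{k+1})$, the radius is $\rho=a^m\ge e^{-1-2k\omega/M}$, and
$$q(v)=5\|v\|^2,\qquad h(v)=kH\Big(2+\frac{g(v)-q(v)}k\Big),\qquad\chi(v)=S\Big(\frac{v_m/\rho-\tau}\eta\Big).$$

The following properties are verified in Appendix A.

**Lemma 8.** *There is an absolute constant $C_0$ such that, for large $k$, both blocks satisfy (i)–(iii).*

*(i) We have $q(0)=0$, $\nabla q(0)=0$ and $\nabla(q+h)(z^\star)=0$. The Hessians of $q$ and $q+h$ lie between $(\omega^2/2)I$ and $C_0I$.*

*(ii) Everywhere, $|h|\le k^{10}$ and $\|\nabla h\|\le k^{10}$.*

*(iii) The gate takes values in $[0,1]$, vanishes near $0$, and equals $1$ near $z^\star$. Also, $\|\nabla\chi\|\le k^4/\rho$ and $\|\nabla^2\chi\|\le k^8/\rho^2$.*

*In addition:*

*(iv) In a filter block, $\|P(A)\mathbf 1\|\ge e^{-D_P(\omega)}/\sqrt2$ for every polynomial $P$ of degree at most $k$.*

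*(v) In a chain block, if $v$ is supported on its first $i$ coordinates, then $\nabla q(v)$ is supported on the first $i$ and $\nabla h(v)$ on the first $i+1$.*

The *transition zone* of a gate is the set where the argument of $S$ lies in $[0,1]$. Outside this zone, the gate is locally constant, with value $0$ or $1$. The transition zone of a filter's function $h$ is the set where the argument of $\sigma$ lies in $[0,\eta]+\mathbb Z$. Outside this zone, $\nabla h=-A\mathbf 1$.

If the relevant shift is uniform on $[1/4,1/2]$, then any $k$ points chosen independently of it avoid the zone except with probability at most
$$4k\eta=4k^{-2}.\tag{5}$$

### 5.2 A Random Objective

Set $J=J_{r+1}=\lfloor\ell_{r+1}/18\rfloor$. For $t=r,\dots,1$, define
$$M_t=8^{J_{t+1}},\qquad J_t=M_t^3.$$
If $J_{t+1}\le\ell_{t+1}/18$, then $J_t=2^{9J_{t+1}}\le\sqrt{\ell_t}\le\ell_t/18$. Hence $J_1\le(\log_2k)/18$. Since $J_t\ge2J_{t+1}$, we also have $r\le J_1$ and $\sum_{t'\ge t}J_{t'}\le2J_t$.

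Let $\omega_0=1$ and $\omega_t=2^{-j_t}\omega_{t-1}$, where the $j_t$ are independent and uniform on $\{1,\dots,J_t\}$. Write $\omega_*=\omega_{r+1}$. Then $\omega_*\ge2^{-2J_1}\ge k^{-1/9}$. Moreover, $\omega_t\le4^{J_{t+1}}\omega_*$ for $t\le r$, so
$$\sum_{t=1}^r\frac{\omega_t}{M_t}\le\omega_*\sum_{t=1}^r2^{-J_{t+1}}\le2^{1-J}\omega_*\le\frac{\omega_*}J.\tag{6}$$

We use $2r+1$ blocks. For $t\le r$, block $2t-1$ is a filter and block $2t$ is a chain, both with parameters $\omega_t,M_t$. The last block is a filter with parameter $\omega_*$, whose gate and radius are not used. All shifts are independent and uniform on $[1/4,1/2]$.

Set $s_1=1$ and $s_{b+1}=k^{-20}\rho_bs_b$. For $x=(x^1,\dots,x^{2r+1})$, write $z^b=x^b/s_b$ and define
$$f(x)=\sum_{b=1}^{2r+1}s_b^2\Big[q_b(z^b)+\chi_{b-1}(z^{b-1})\,h_b(z^b)\Big],\qquad\chi_0\equiv1.\tag{7}$$
Its gradient is given by
$$\frac1{s_b}\nabla_{x^b}f=\nabla q_b(z^b)+\chi_{b-1}(z^{b-1})\nabla h_b(z^b)+\frac{s_{b+1}^2}{s_b^2}\,h_{b+1}(z^{b+1})\nabla\chi_b(z^b),\tag{8}$$
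where the last term is absent for the last block.

**Lemma 9.** *Every realization of $f$ belongs to $\mathcal S_{\mu,L_0}$, where $\mu=\omega_*^2/4$ and $L_0=C_0+1$. At its minimizer, each $z^b$ equals the target of block $b$. Moreover, $\Delta(0)\le L_0(k+1)$.*

**Proof.** Write the Hessian of $f$ as a sum of two matrices. The first is block diagonal, with blocks
$$(1-\chi_{b-1})\nabla^2q_b+\chi_{b-1}\nabla^2(q_b+h_b).$$
By Lemma 8(i), it lies between $(\omega_*^2/2)I$ and $C_0I$.

The second is block tridiagonal. Its diagonal blocks are $(s_{b+1}/s_b)^2h_{b+1}\nabla^2\chi_b$. Its off-diagonal blocks are $(s_{b+1}/s_b)\nabla\chi_b\nabla h_{b+1}^{T}$ and their transposes. By Lemma 8(ii) and (iii), each block has norm at most $k^{-6}$. The second matrix therefore has norm at most $3k^{-6}\le\omega_*^2/4$, which proves the first claim.

When every $z^b$ equals its target, all gates are locally equal to $1$, and (8) vanishes. Finally, $\|x^\star\|^2\le(k+1)\sum_bs_b^2\le2(k+1)$, which bounds $\Delta(0)$. ∎

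Rescaling the objective converts a method for one value of $L$ into a method for any other. We may thus take $L=L_0$, and we start from $x_0=0$.

### 5.3 Proof of Theorem 6

Fix the seed of the method. For $0\le t\le r$, let $f_t$ be the sum of the first $2t$ terms of (7), regarded as a function on the whole space. Let $f_{r+1}=f$. We may run the method on $f_t$, extending its rules arbitrarily to any history on which they are undefined.

For $1\le t\le r$, let $E_t$ be the following event: in the run on $f_t$, coordinate $\lceil k/M_t\rceil$ of block $2t$ vanishes at all points evaluated in rounds $1,\dots,t$. Let $E_0$ be the sure event. Write $\hat u$ for the rescaled last block $z^{2r+1}$ of the output on $f$, and put $Y=k\omega_*/J$.

**Lemma 10.** *For $1\le t\le r$,*
$$\mathbb P(E_{t-1}\setminus E_t)\le12k^{-2}+8/M_t.$$
*Furthermore,*
$$\mathbb P\big(E_r\text{ and }\|\hat u-\mathbf 1\|<e^{-64Y}/\sqrt2\big)\le8k^{-2}+1/8.$$

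**Proof.** Fix $1\le t\le r+1$. Condition on all parameters that occur in $f_{t-1}$, and suppose that $E_{t-1}$ holds. This leaves independent and uniform the variable $j_t$, the shift of $\chi_{2t-2}$, and the shifts of $h_{2t-1}$ and $\chi_{2t-1}$.

*Earlier rounds.* In the run on $f_{t-1}$, all blocks after block $2t-2$ stay at zero, by (2). On $E_{t-1}$, the gate $\chi_{2t-2}$ vanishes near every point of rounds $1,\dots,t-1$. By Lemma 8(i) and (iii), both $f_t-f_{t-1}$ and its gradient vanish at these points. The runs on $f_{t-1}$ and $f_t$ thus have the same history before round $t$. They choose the same coefficients for round $t$, and these coefficients are determined by the conditioning.

*Old blocks in round $t$.* Suppose $t\ge2$. The points of round $t$ in the run on $f_{t-1}$ are also determined by the conditioning. By (5), they avoid the transition zone of $\chi_{2t-2}$ except with probability $4k^{-2}$. Condition on a shift for which they do.

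Then $\nabla\chi_{2t-2}$ vanishes at each of these points. Induction on the evaluations, using (8), shows that the first $2t-2$ blocks agree in the two runs throughout round $t$. Let $\varepsilon_i\in\{0,1\}$ be the value of $\chi_{2t-2}$ at point $i$. For $t=1$, set $\varepsilon_i=1$. In both cases, the $\varepsilon_i$ do not depend on $j_t$ or on the remaining shifts.

*The new filter.* For each point $i$ of round $t$, define
$$R_i(\lambda)=-\lambda\sum_j\alpha_{ij}\big(R_j(\lambda)-\varepsilon_j\big),\qquad P_i=1-R_i,$$
where the sum is over the earlier points of round $t$. Each $P_i$ has degree at most $k$, satisfies $P_i(0)=1$, and does not depend on $j_t$.

Let $A$ be the matrix of block $2t-1$, and put $u_i=R_i(A)\mathbf 1$. These vectors do not depend on the shifts of that block. By (5), they avoid the transition zones of $h_{2t-1}$ and $\chi_{2t-1}$, except with probability $4k^{-2}$ for each zone. Only the first zone is relevant when $t=r+1$.

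When the zones are avoided, the right-hand side of (8) for this block equals $A(u_i-\varepsilon_i\mathbf 1)$ at $u_i$. Gradients from earlier rounds have no component in this block. By induction using (2), $u_i$ is therefore the rescaled block $2t-1$ of point $i$ in the run on $f_t$, and
$$\mathbf 1-u_i=P_i(A)\mathbf 1.$$

*The new chain, for $t\le r$.* Call point $i$ *deep* if $D_{P_i}(\omega_t)>k\omega_t/M_t$. If it is not deep, Lemma 8(iv) gives $\|u_i-\mathbf 1\|\ge\rho_{2t-1}/\sqrt2$. Since $\tau+\eta<1/\sqrt2$, this implies $\chi_{2t-1}(u_i)=0$.

By Lemma 2, each point is deep for at most $8M_t$ of the $J_t=M_t^3$ equally likely values of $\omega_t$. The expected number of deep points is thus at most $8k/M_t^2$. By Markov's inequality, fewer than $k/M_t$ points are deep, except with probability $8/M_t$.

In the gradient of $f_t$, the last term of (8) is absent for block $2t$. By Lemma 8(v), only a deep point can extend the support of the gradients in this block, and it does so by at most one coordinate. With fewer than $k/M_t$ deep points, coordinate $\lceil k/M_t\rceil$ stays at zero, so $E_t$ holds. Adding the four exceptional probabilities proves the first inequality.

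*The output, for $t=r+1$.* The coefficients $\hat\alpha_j$ are fixed at the start of the round. The same recursion therefore gives $\mathbf 1-\hat u=P(A)\mathbf 1$, where $P$ has degree at most $k$, satisfies $P(0)=1$, and does not depend on $j_{r+1}$. By Lemma 2, the inequality $D_P(\omega_*)>64k\omega_*/J$ holds for at most $J/8$ of the $J$ possible values of $\omega_*$. Lemma 8(iv) now gives the second inequality. ∎

We can now prove Theorem 6.

**Proof.** The exceptional probabilities in Lemma 10 sum to at most
$$12(r+1)k^{-2}+16\cdot8^{-J}+\tfrac18\le\tfrac12.$$
This holds for each seed. Hence $\|\hat u-\mathbf 1\|\ge e^{-64Y}/\sqrt2$ with probability at least $1/2$ over the objective and the seed.

By the bounds on the radii and (6),
$$\log\frac1{s_{2r+1}}\le40r\log k+\sum_{t=1}^r\Big(1+\frac{3k\omega_t}{M_t}\Big)\le41r\log k+3Y.$$
Recall that $r\le\log_2k$ and $Y\ge k^{8/9}/\log_2k$. Strong convexity and Lemma 9 show that, with probability at least $1/2$,
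$$\frac{\Delta(\hat x)}{\Delta(0)}\ge\frac{\mu\,s_{2r+1}^2\,e^{-128Y}}{4L_0(k+1)}\ge e^{-134Y-O(\log^2k)}\ge e^{-135Y}.\tag{9}$$

Now suppose that the method has slowdown $\Lambda$. We have $k\sqrt{\mu/L_0}=JY/(2\sqrt{L_0})$. Apply (3) and Markov's inequality to each realization of $f$. With probability at least $3/4$,
$$\frac{\Delta(\hat x)}{\Delta(0)}\le8\cdot2^{-JY/(2\sqrt{L_0}\Lambda)}.\tag{10}$$
Some outcome satisfies both (9) and (10). For that outcome,
$$\frac{JY\log2}{2\sqrt{L_0}\,\Lambda}\le135Y+\log8\le136Y.$$
Thus $\Lambda\ge J\log2/(272\sqrt{L_0})$. Since $J=\lfloor\ell_{r+1}/18\rfloor$, the theorem follows. ∎

## 6. Discussion

Acceleration with an unknown condition number requires feedback, but very little of it. Without feedback, the costs of the different scales add up, which leads to the summability test. With a known budget, each look replaces the loss by its logarithm. No bounded number of looks removes the loss for all budgets, whereas $\log^*k$ looks do.

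Our lower bounds concern methods of the span form (2), and the constants have not been optimized. For $r\ge1$ we have also assumed that the budget is known in advance. It would be useful to determine the trade-off for methods that must be accurate at every stopping time, and for methods that may probe random directions outside the span of their gradients. Stochastic optimization raises a further question, since there a look costs samples as well as a synchronization.

## Appendix A. Proof of Lemma 8

All implied constants depend only on $S$. In both blocks, $q(0)=0$ and $\nabla q(0)=0$ by definition.

**Filter block.** We have $|\sigma|\le1$, $|\sigma'|=O(k^3)$, $|\sigma''|=O(k^6)$ and $\|A\mathbf 1\|^2\le k+1$. Hence
$$|h|\le k^9,\qquad\|\nabla h\|=O(k^{7/2}),\qquad\|\nabla^2h\|=O(k^{-2})\le\omega^2/2.$$
Together with $\omega^2I\preceq A\preceq I$, this gives (ii) and the Hessian bounds in (i). At $u=\mathbf 1$, the argument of $\sigma$ lies in $[1/4,3/4]$. So $\nabla h(\mathbf 1)=-A\mathbf 1$, which completes (i).

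The gate equals $1$ for $\|u-\mathbf 1\|\le\rho/4$ and $0$ for $\|u-\mathbf 1\|\ge(1/2+\eta)\rho$. In particular, it vanishes near $0$. Between these radii, its first and second derivatives are $O(k^3/\rho)$ and $O(k^6/\rho^2)$. This proves (iii).

For (iv), write $P=\sum_{j=0}^kc_jT_j$ in the Chebyshev basis of $[\omega^2,1]$. Discrete orthogonality at the Chebyshev nodes gives
$$\|P(A)\mathbf 1\|^2=(k+1)\Big(c_0^2+\frac12\sum_{j\ge1}c_j^2\Big).$$
By the Cauchy–Schwarz inequality,
$$e^{-2D_P(\omega)}\le\max_{[\omega^2,1]}P^2\le\Big(\sum_j|c_j|\Big)^2\le(2k+1)\Big(c_0^2+\frac12\sum_{j\ge1}c_j^2\Big)\le2\|P(A)\mathbf 1\|^2.$$

**Chain block.** Let $Z$ be the lower shift matrix, so that $g(v)=\frac12\|(I-aZ)v-ae_1\|^2$. Then
$$\omega^2I\preceq\nabla^2g\preceq4I,\qquad g(v)\le4\|v\|^2+1.$$
Both $g$ and $\nabla g$ vanish at the target.

Put $\xi=2+(g-q)/k$. Then $\xi\le2+(1-\|v\|^2)/k\le3$, and
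$$\nabla h=S(\xi)(\nabla g-\nabla q),$$
$$\nabla^2(q+h)=(1-S(\xi))\nabla^2q+S(\xi)\nabla^2g+\frac{S'(\xi)}k(\nabla g-\nabla q)(\nabla g-\nabla q)^T.$$
If $\xi>0$, then $\|v\|^2<2k+1$, and so $\|\nabla g-\nabla q\|^2=O(k)$. The last matrix is therefore positive semidefinite with norm $O(1)$, which proves the Hessian bounds. Also, $0\le h\le3k$ and $\|\nabla h\|=O(\sqrt k)$, which gives (ii).

At the target, $\|v\|^2\le1/\omega\le k^{1/9}$, so $\xi>1$. There $\nabla(q+h)=\nabla g=0$, which completes (i). Property (iii) follows by differentiating the gate, noting that $v_m/\rho$ equals $0$ at the origin and $1$ at the target. Finally, $\nabla q(v)=10v$, the matrix $\nabla^2g$ is tridiagonal, and $\nabla g(0)=-ae_1$. This proves (v). ∎
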